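# Equilibria of Ordinary Differential Equations as Structural Causal Models: a simpler proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of the theorem of Mooij, Janzing and Schölkopf that passing from a structurally stable Ordinary Differential Equation (ODE) to a Structural Causal Model (SCM) commutes with perfect interventions and preserves equilibria. Both claims follow from one chain of equivalences, without deriving the structural equations of the intervened system.

## 1 Introduction

Structural causal models describe an intervention as the replacement of some equations by constants (Pearl, 2000). When there is feedback, such equations are usually read as describing a dynamical system at rest (Iwasaki and Simon, 1994; Dash, 2005). Mooij, Janzing and Schölkopf (2013), henceforth MJS, justified this reading for ODEs. They turn an ODE into a system of Labeled Equilibrium Equations (LEE), and the LEE into an SCM without self-loops. Their main result (Theorem 2) says that this translation respects interventions and equilibria. Its proof checks each of the two properties for each of the two steps, and constructs an SCM both before and after the intervention.

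Several variants have appeared since. Rubenstein et al. (2018) allow time-dependent interventions and skip the LEE. They also treat solutions and commutation in separate theorems, and obtain the latter by deriving the equations of the intervened system case by case. Bongers and Mooij (2018) use equations of the form $X_i=X_i+f_i(\boldsymbol X)$. Commutation is then immediate, but these equations may have self-loops and are not those of MJS. Blom et al. (2019) prove commutation for a larger class of models than SCMs.

Here we construct only one SCM. We observe that whenever an SCM agrees with an LEE equation by equation, it is the SCM induced by that LEE. Interventions preserve such agreement, so nothing has to be derived a second time.

The ingredients have precedents. Equation-by-equation agreement of an LEE with its induced SCM is how MJS compare solutions in their Lemma 1(ii); our lemma is the converse of that observation. Bongers et al. (2021) define the same relation between two SCMs, and note that it preserves solutions and survives interventions. That interventions on all variables but one determine a structural equation is also familiar (Halpern, 2000; Blom et al., 2019, proof of Theorem 1). Our contribution is to apply this relation to ODEs, LEEs and SCMs at once and to obtain the whole theorem from it. No result of these papers is assumed.

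Sections 2 to 4.2 recall the definitions needed to state the theorem. The proof is in Sections 4.3 and 4.4.

## 2 Ordinary Differential Equations

The variables $X_i$, $i\in\mathcal I=\{1,\dots,D\}$, range over nonempty sets $\mathcal R_i\subseteq\mathbb R^{d_i}$. We put $\mathcal R_I=\prod_{i\in I}\mathcal R_i$ and call $\boldsymbol x\in\mathcal R_{\mathcal I}$ a *state*. The subscript $\setminus i$ stands for $\mathcal I\setminus\{i\}$.

### 2.1 Observational system

An ODE $\mathcal D$ has one equation for each label $i$,

$$\dot X_i=f_i(\boldsymbol X),\tag{1}$$

with $f_i:\mathcal R_{\mathcal I}\to\mathbb R^{d_i}$ continuous. MJS also record on which variables each function depends. We return to these parent sets directly after the main proof.

### 2.2 Intervened system

Let $I\subseteq\mathcal I$ and $\boldsymbol\xi_I\in\mathcal R_I$. The perfect intervention $\mathrm{do}(\boldsymbol X_I=\boldsymbol\xi_I)$, or $\mathrm{do}(\boldsymbol\xi_I)$ for short, overwrites equation $i$, for each $i\in I$, with the *clamp*

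$$\dot X_i=0,\qquad X_i(0)=\xi_i.\tag{2}$$

The result $\mathcal D_{\mathrm{do}(\boldsymbol\xi_I)}$ is again called an ODE. As in Definition 2 of MJS, the initial value of a clamped variable is prescribed, while the other initial values are arbitrary.

### 2.3 Stability

A state $\boldsymbol x$ *satisfies* an equation of an ODE if the constant trajectory $\boldsymbol X(t)\equiv\boldsymbol x$ does. For (1) this means $f_i(\boldsymbol x)=0$, and for (2) it means $x_i=\xi_i$. An *equilibrium* is a state that satisfies all $D$ equations.

**Definition 1** *An ODE is* stable *if it has exactly one equilibrium and its trajectories converge to it from all permitted initial states.*¹ *An ODE $\mathcal D$ is* structurally stable *if $\mathcal D_{\mathrm{do}(\boldsymbol x_{\setminus i})}$ is stable for all $i$ and all $\boldsymbol x_{\setminus i}\in\mathcal R_{\setminus i}$.*

¹ It is equivalent to ask only for a common limit $\boldsymbol x^*\in\mathcal R_{\mathcal I}$. For unclamped $i$, letting $t\to\infty$ in $X_i(t+1)-X_i(t)=\int_t^{t+1}f_i(\boldsymbol X(s))\,ds$ gives $f_i(\boldsymbol x^*)=0$, and clamped variables keep their values. So $\boldsymbol x^*$ is an equilibrium. Every equilibrium is its own limit and therefore equals $\boldsymbol x^*$.

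## 3 Equilibrium equations

An LEE $\mathcal E$ has one equation $0=g_i(\boldsymbol X)$ for each label $i$. The intervened LEE $\mathcal E_{\mathrm{do}(\boldsymbol\xi_I)}$ has the clamp $0=X_i-\xi_i$ in place of equation $i$, for each $i\in I$.

**Definition 2** *The* induced LEE *$\mathcal E_{\mathcal D}$ of an ODE $\mathcal D$ has $0=f_i(\boldsymbol X)$ wherever $\mathcal D$ has equation (1), and $0=X_i-\xi_i$ wherever $\mathcal D$ has the clamp (2).*

These are equations (6) and (7) of MJS. Intervening before or after this translation produces the same list, namely $0=X_i-\xi_i$ for $i\in I$ and equation $i$ of $\mathcal E_{\mathcal D}$ otherwise. That is,

$$(\mathcal E_{\mathcal D})_{\mathrm{do}(\boldsymbol\xi_I)}=\mathcal E_{\mathcal D_{\mathrm{do}(\boldsymbol\xi_I)}}.\tag{3}$$

## 4 Structural Causal Models

### 4.1 Observational and intervened systems

A deterministic SCM $\mathcal M$ has one equation $X_i=h_i(\boldsymbol X_{\setminus i})$ for each label $i$, where $h_i:\mathcal R_{\setminus i}\to\mathcal R_i$. Cycles are allowed, but self-loops are not. The intervened SCM $\mathcal M_{\mathrm{do}(\boldsymbol\xi_I)}$ has the clamp $X_i=\xi_i$ in place of equation $i$, for each $i\in I$.

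By a *model* we mean an ODE, an LEE or an SCM. A *solution* of a model is a state that satisfies all its equations. For an ODE, "solution" thus always means equilibrium.

### 4.2 The induced SCM

The following is the construction in Section 4.4 of MJS.

**Definition 3** *An LEE $\mathcal E$ is* structurally solvable *if $\mathcal E_{\mathrm{do}(\boldsymbol x_{\setminus i})}$ has exactly one solution for all $i$ and all $\boldsymbol x_{\setminus i}$. Its* induced SCM *$\mathcal M_{\mathcal E}$ is then defined by taking $h_i(\boldsymbol x_{\setminus i})$ to be component $i$ of that solution.*

### 4.3 Equivalent models

**Definition 4** *Two models, possibly of different kinds, are* equivalent*, written $\mathcal A\sim\mathcal B$, if for each $i$ their equations with label $i$ are satisfied by the same states.*

Three properties can be read off from the definitions.

* **(a)** Equivalent models have the same solutions, since a solution is a state that satisfies each equation.
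* **(b)** If $\mathcal A\sim\mathcal B$, then $\mathcal A_{\mathrm{do}(\boldsymbol\xi_I)}\sim\mathcal B_{\mathrm{do}(\boldsymbol\xi_I)}$, since a clamp of any of the three kinds is satisfied exactly when $x_i=\xi_i$.
* **(c)** $\mathcal E_{\mathcal D}\sim\mathcal D$ for every ODE, with or without clamps, since Definition 2 lists the conditions found in Section 2.3.

The next lemma lets us recognize an induced SCM without constructing it.

**Lemma 1** *If an LEE $\mathcal E$ is equivalent to an SCM $\mathcal M$, then $\mathcal E$ is structurally solvable and $\mathcal M_{\mathcal E}=\mathcal M$.*

**Proof.** The SCM $\mathcal M_{\mathrm{do}(\boldsymbol x_{\setminus i})}$ reads $\boldsymbol X_{\setminus i}=\boldsymbol x_{\setminus i}$, $X_i=h_i(\boldsymbol X_{\setminus i})$. It has exactly one solution, whose component $i$ is $h_i(\boldsymbol x_{\setminus i})$. By (b) and (a), the same is true of $\mathcal E_{\mathrm{do}(\boldsymbol x_{\setminus i})}$. □

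### 4.4 From ODEs to deterministic SCMs

$$\begin{array}{ccccc}
\mathcal D&\longrightarrow&\mathcal E_{\mathcal D}&\dashrightarrow&\mathcal M_{\mathcal E_{\mathcal D}}\\[2pt]
\big\downarrow&&\big\downarrow&&\big\downarrow\\[2pt]
\mathcal D_{\mathrm{do}(\boldsymbol\xi_I)}&\longrightarrow&\mathcal E_{\mathcal D_{\mathrm{do}(\boldsymbol\xi_I)}}&\dashrightarrow&\mathcal M_{\mathcal E_{\mathcal D_{\mathrm{do}(\boldsymbol\xi_I)}}}
\end{array}$$

Figure 1: Vertical arrows apply $\mathrm{do}(\boldsymbol\xi_I)$. Horizontal arrows apply Definition 2 (solid) or Definition 3 (dashed).

**Theorem 1** *Let $\mathcal D$ be a structurally stable ODE, $I\subseteq\mathcal I$ and $\boldsymbol\xi_I\in\mathcal R_I$. (i) All arrows in Figure 1 are defined, and the diagram commutes. (ii) The solutions of $\mathcal M_{\mathcal E_{\mathcal D_{\mathrm{do}(\boldsymbol\xi_I)}}}$ are exactly the equilibria of $\mathcal D_{\mathrm{do}(\boldsymbol\xi_I)}$. In particular, if this ODE is stable, its equilibrium is the only solution of this SCM.*

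**Proof.** Let $h_i(\boldsymbol x_{\setminus i})$ be component $i$ of the unique equilibrium of $\mathcal D_{\mathrm{do}(\boldsymbol x_{\setminus i})}$, and let $\mathcal M$ be the SCM with these functions. Every state $\boldsymbol x$ satisfies clamps placed at its own values, so

$$\boldsymbol x\text{ satisfies equation }i\text{ of }\mathcal D\iff\boldsymbol x\text{ is the equilibrium of }\mathcal D_{\mathrm{do}(\boldsymbol x_{\setminus i})}\iff x_i=h_i(\boldsymbol x_{\setminus i}).$$

Thus $\mathcal D\sim\mathcal M$, and (c) and (b) give

$$\mathcal E_{\mathcal D_{\mathrm{do}(\boldsymbol\xi_I)}}\;\sim\;\mathcal D_{\mathrm{do}(\boldsymbol\xi_I)}\;\sim\;\mathcal M_{\mathrm{do}(\boldsymbol\xi_I)}.\tag{4}$$

By Lemma 1, the LEE on the left induces the SCM on the right. For the empty intervention this says $\mathcal M_{\mathcal E_{\mathcal D}}=\mathcal M$. Hence both dashed arrows are defined, and

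$$\mathcal M_{\mathcal E_{\mathcal D_{\mathrm{do}(\boldsymbol\xi_I)}}}=\mathcal M_{\mathrm{do}(\boldsymbol\xi_I)}=(\mathcal M_{\mathcal E_{\mathcal D}})_{\mathrm{do}(\boldsymbol\xi_I)}.$$

Together with (3), this is (i). Applying (a) to (4) gives (ii). □

The diagram also commutes if parent sets are counted as part of each model. A clamp has no parents, except for $i$ itself in an LEE. Definition 2 keeps the parents of unclamped equations. Definition 3 deletes $i$ from the parents of $i$, which is legitimate because the unique root of $g_i$ in $X_i$ depends only on the other variables occurring in $g_i$. Every route therefore ends with the parent set $\emptyset$ for $i\in I$ and $\mathrm{pa}_{\mathcal D}(i)\setminus\{i\}$ for $i\notin I$.

Theorem 1 thus contains Theorem 2 of MJS in full. Their additional hypothesis, structural stability of $\mathcal D_{\mathrm{do}(\boldsymbol\xi_I)}$, was never needed. (It is also absent from Theorem 2 of Rubenstein et al., 2018.)

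Of structural stability, the proof uses only that each $\mathcal D_{\mathrm{do}(\boldsymbol x_{\setminus i})}$ has exactly one equilibrium. This much is necessary for any SCM $\mathcal M$ to reproduce the equilibria of $\mathcal D$ under all interventions, because each $\mathcal M_{\mathrm{do}(\boldsymbol x_{\setminus i})}$ has exactly one solution.

#### 4.4.1 Example: damped harmonic oscillators

In the mass-spring chain of MJS, $X_i=(Q_i,P_i)$, the end points $Q_0$ and $Q_{D+1}$ are fixed, and

$$\dot Q_i=P_i/m_i,\qquad \dot P_i=k_i(Q_{i+1}-Q_i-l_i)-k_{i-1}(Q_i-Q_{i-1}-l_{i-1})-b_iP_i/m_i,$$

with positive constants. A state satisfies equation $i$ exactly when

$$P_i=0,\qquad Q_i=\frac{k_i(Q_{i+1}-l_i)+k_{i-1}(Q_{i-1}+l_{i-1})}{k_i+k_{i-1}}.$$

These conditions form an SCM. By (c) and Lemma 1 it is the induced SCM, and no intervened system had to be solved to identify it.

## 5 Discussion

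The proof of MJS is already elementary, and what we save is separate arguments. Their route passes from structural stability to structural solvability for two ODEs, constructs two SCMs and compares them. It then carries the equilibrium from the ODE to the LEE and on to the SCM. Our route uses structural stability once and constructs one SCM. The chain (4) then shows at the same time that the second SCM exists, that it is the intervened version of the first, and that it has the right solutions.

The proof also avoids the case-by-case derivation of Rubenstein et al. (2018). One could instead start from the model of Bongers and Mooij (2018), but one would still have to remove its self-loops and identify the result with the SCM of MJS. The argument above performs those two steps directly on the ODE.

Finally, the theorem concerns the location of equilibria and does not guarantee that they are reached. The ODE $\dot X_1=2X_2-X_1$, $\dot X_2=2X_1-X_2$ on $\mathbb R^2$ is structurally stable, and its SCM $X_1=2X_2$, $X_2=2X_1$ has the origin as its only solution. Nevertheless, $X_1(t)=X_2(t)=e^t$ is a trajectory. Stability in part (ii) therefore cannot be inferred from unique solvability of the SCM.
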